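# The Least Self-Similarity of Planar Objects in Fine Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The amount of data needed to localize an object is governed by its self-similarity, the largest fraction of its thickened boundary that a wrongly placed copy can cover. We ask how small this parameter can be made by choosing the object. We consider planar objects of bounded perimeter and at least unit width, and transformations of bounded distortion. The measurement accuracy Δ is small, and the required precision d₀ satisfies 16Δ ≤ d₀ ≤ Δ^γ for a fixed 0 < γ < 1. With ε = Δ/d₀, the least self-similarity has order ε for translations, ε for rigid motions, and ε log(1/ε) for similarity transformations. For affine transformations it is ε log^{2+o(1)}(1/ε) as ε → 0. One polygon, depending on Δ and d₀, attains all four bounds, whereas a fixed smooth object has affine self-similarity of order at least ε^{1/3}. We also show that the order for similarity transformations fails when d₀ tends to zero more slowly than every power of Δ.

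**Index Terms**—Localization, pose estimation, self-similarity, shape design, performance bounds.

## 1 INTRODUCTION

A localization procedure usually accepts a pose when enough edge points lie near the hypothesized boundary. Even in a clean image this test can fail, because a wrongly placed copy of the object may share much of its boundary with the true one. A polygon can slide along an edge, and a circular arc can turn about its center.

Lindenbaum [1], [2] measured this effect by the *self-similarity* of the object, and derived necessary and sufficient acceptance thresholds from it. In that analysis the object is given. Markers and alignment targets, however, are designed. How low can the self-similarity of a well-designed object be, and what does each additional freedom of the transformation cost?

We know of no earlier estimate of this minimum, but several related problems have been studied. Bruckstein, O'Gorman, and Orlitsky designed shapes for precise registration in digital images [3]. Golomb and Taylor designed dot patterns that overlap little with their translates [4]. Fässler and Orponen constructed random Lipschitz graphs having small intersection with all isometric copies of a given small set [5]. Carbery [6] and Shmerkin and Suomala [7] constructed sets having little mass in every strip. Gerver [8] constructed monotone lattice paths with few collinear vertices, and Korsky [9] reduced their number to $O(\log^3 n)$ for paths of length $n$.

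Our problem differs from these in requiring one connected curve to avoid all sufficiently displaced copies of *itself*. A random curve and its copy are dependent, most strongly where the transformation barely moves the curve, and these places determine the answer. For fine localization of objects with bounded perimeter and at least unit width, under bounded distortion, we find that rotation costs only a constant factor, scaling costs one logarithm, and the affine class costs essentially two.

Section 2 fixes the model. Section 3 states the main result and constructs the object, and Section 4 extends the construction to libraries. Section 5 proves the lower bounds, and Section 6 shows that the restriction to fine localization is needed.

## 2 MODELING THE OBJECTS AND THE LOCALIZATION ERRORS

### 2.1 The Objects and Their Instances

Fix $L\ge5$ and $\Lambda\ge2$, and identify the plane with $\mathbb C$. An *object* is a simple closed curve $V$ of length at most $L$, whose projection on every line has length at least 1. The set of points at distance less than $\Delta$ from a set $X$ is denoted $X^\Delta$. The *extended boundary* $V^\Delta$ has area of order $\Delta$ for $\Delta\le1$.

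As observed in [1], nearly singular affine maps destroy the distinction between shapes. We let the affine class $\mathcal A$ consist of the maps $t(z)=Az+z_0$ with $\|A\|,\|A^{-1}\|\le\Lambda$. It contains the translations $\mathcal T$, the orientation-preserving Euclidean motions $\mathcal E$, and the class $\mathcal S$ of orientation-preserving similarities with scale in $[1/\Lambda,\Lambda]$.

The localization error is measured by the distance suggested in [1], [2],
$$d_V(t)=\max_{z\in V}|t(z)-z|.$$

### 2.2 The Least Self-Similarity

For each of the four classes $T$, let
$$r_T^V(\Delta,d_0)=\sup_{t\in T,\ d_V(t)>d_0}\frac{\operatorname{area}\big((tV)^\Delta\cap V^\Delta\big)}{\operatorname{area}(V^\Delta)},\qquad \rho_T(\Delta,d_0)=\inf_V r_T^V(\Delta,d_0).$$
The first quantity is the self-similarity of [1], and the second is our subject.

Suppose that $N$ features are drawn uniformly from $V^\Delta$. For a fixed high confidence, excluding all localization errors requires a threshold of order at least $Nr_T^V$, and one of order $Nr_T^V+\log(N/\Delta)$ suffices [1, Sections 3.3 and 5]. Thus, for large $N$, $\rho_T$ gives the order of the smallest fraction of the data that can certify a pose.

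Throughout, $\varepsilon=\Delta/d_0$, logarithms are natural unless marked otherwise, and $|E|$ is the measure of a one-dimensional set. The positive constants $c,C$ may change from line to line and depend only on $L$, $\Lambda$, and the exponent $\gamma$ below.

## 3 ANALYSIS OF THE OBJECT DESIGN TASK

### 3.1 The Main Result

We first look at ordinary objects.

EXAMPLE 1. A fixed polygon has self-similarity bounded below as $d_0\to0$, since it slides along an edge. Suppose instead that a fixed object contains a $C^2$ arc $y=\varphi(x)$, with $\varphi(0)=\varphi'(0)=0$. Dilation by $1+4d_0$ moves $(x,\varphi(x))$ off the arc by $O(d_0x^2)$. The shear $(x,y)\mapsto(x+4d_0y,y)$ moves it off by $O(d_0|x|^3)$. Both maps have error greater than $d_0$. For small $d_0$, therefore, $r^V_{\mathcal S}\ge c_V\varepsilon^{1/2}$ and $r^V_{\mathcal A}\ge c_V\varepsilon^{1/3}$.

**THEOREM 1.** *Fix $0<\gamma<1$. For all sufficiently small $\Delta$ and all $d_0$ with $16\Delta\le d_0\le\Delta^\gamma$, the least self-similarity $\rho_T(\Delta,d_0)$ satisfies the bounds in Table 1. A single polygon, depending on $\Delta$, $d_0$, and $\gamma$, attains all four upper bounds.*

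TABLE 1

| Transformation class | Lower bound | Upper bound |
|---|---|---|
| Translations | $c\,\varepsilon$ | $C\varepsilon$ |
| Euclidean | $c\,\varepsilon$ | $C\varepsilon$ |
| Similarity | $c\,\varepsilon\log(1/\varepsilon)$ | $C\varepsilon\log(1/\varepsilon)$ |
| Affine | $c\,\varepsilon\log^2(1/\varepsilon)$ | $\varepsilon\log^2(1/\varepsilon)\,e^{C\sqrt{\log\log(1/\varepsilon)}}$ |

The idea is that a boundary point displaced by $u$ in a random direction stays in the extended boundary with probability of order at least $\Delta/(u+\Delta)$. A random texture makes this the correct order. What remains is to measure the part of the boundary that moves little. A similarity can fix a point, and an affine map can fix a line. A small rotation can also fix a point, but it moves the nearby boundary transversally, and so it costs no logarithm.

The rest of this section proves the upper bounds. We treat the fixed line first, then the small displacements in general, and finally the accidental matches.

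### 3.2 A Profile That Stays Away From Every Line

The following auxiliary lemma is needed only for the affine class. For the other classes one may take $g=0$ in Section 3.3.

**LEMMA 2.** *For $0<\varepsilon\le1/16$ there is a 1-Lipschitz function $g$ on $[0,1]$, with $g(0)=g(1)=0$, such that for every affine function $\ell$ and every $w\ge\varepsilon$,*
$$|\{u:|g(u)-\ell(u)|\le w\}|\le\Phi w,\qquad \Phi=\log(1/\varepsilon)\,e^{C\sqrt{\log\log(1/\varepsilon)}}.$$

The construction tilts segments repeatedly, as in the Venetian blind constructions of geometric measure theory (see [10]). The selection in Step 4 is in the spirit of the Lovász local lemma [11].

**PROOF.** We may assume that $\varepsilon$ is small, since otherwise $g=0$ works with a large $C$. Put
$$J=\lceil2\log_2(1/\varepsilon)\rceil,\quad q=\lceil\sqrt{\log J}\rceil,\quad \eta=1/q,\quad s_j=J+j.$$
We construct a continuous piecewise linear function $G_J$, with slopes $\pm2J$, $G_J(0)=0$, and $G_J(1)=J$, such that
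$$|\{|G_J-\ell|\le J\varepsilon\}|\le e^{Cq}J\varepsilon\quad\text{for every affine }\ell. \tag{1}$$
Then $g(u)=(G_J(u)-Ju)/(3J)$ is as required, since a strip of half-width $w\ge\varepsilon$ is covered by at most $4w/\varepsilon$ strips of half-width $\varepsilon/3$.

*Step 1: The construction.* Start with $G_0(u)=Ju$. The graph of $G_j$ consists of segments of *depth* $j$, with slopes $\pm s_j$. To refine such a segment, rescale its interval to $[0,1]$ and choose a *label* $U$ from the set $\mathcal U$ of multiples of $J^{-2}$ in $[2\eta,1-3\eta]$. Let $p=1/(2s_{j+1})$. Give $G_{j+1}$ the slope $\mp s_{j+1}$ on the *notch* $[U,U+p]$, and the slope $\pm s_{j+1}$ elsewhere. The endpoint values are preserved, because $s_{j+1}(1-2p)=s_j$.

Cut at $\eta$, $U$, $U+p$, and $1-\eta$, and at the midpoints of $[\eta,U]$ and $[U+p,1-\eta]$. This gives seven children, with relative lengths between $1/(4J)$ and $1/2$. The first and last have relative length $\eta$. By induction, adjacent intervals of equal depth have length ratio at most $2J$.

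On an interval $I$ of depth $j$ we have $|G_{j+1}-G_j|\le|I|$, and hence
$$|G_J-G_j|\le2|I|\le2^{1-j}. \tag{2}$$

*Step 2: One refinement.* Call a line of slope $a$ *shallow* at depth $j$ if $|a|\le s_j-q$. In Steps 2–4 we consider only lines that avoid the finitely many possible vertices.

Consider a segment of depth $j$ and a shallow line $\ell$, and let $\sigma\in[q,4J]$ be the absolute difference of their slopes. After rescaling, and up to a sign and an additive constant, $G_j-\ell$ equals $\sigma u$ on $[0,1]$. The function $G_{j+1}-\ell$ then equals $(\sigma+1)u$ before the notch and $(\sigma+1)u-1$ after it. Since $2\eta\le U\le1-3\eta$, its range is still $[0,\sigma]$.

A line missing the segment therefore misses all its children. A line crossing it crosses one child, or three if it crosses the notch. The latter event confines $U$ to an interval of length $1/(\sigma+1)$. For a uniform label its probability is at most
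$$\frac{J^2/(\sigma+1)+1}{(1-5\eta)J^2-1}\le\frac{1+6\eta}{\sigma}. \tag{3}$$

*Step 3: One line.* Let all labels be independent and uniform. Fix a segment of depth $j$ and a shallow line crossing it. Write the number of its crossed descendants of depth $j+k$ as $2Z_k-1$. These are alternately rising and falling, so at most $Z_k$ are of either kind. One kind has $\sigma\ge q+k$, and the other has $\sigma\ge J$. Put
$$\pi_k=(1+\eta)(1+6\eta)\Big(\frac1{q+k}+\frac1J\Big).$$
For $0\le\theta\le\eta$ we have $e^\theta-1\le(1+\eta)\theta$, and so (3) gives
$$\mathbb E\big[e^{\theta Z_{k+1}}\mid G_{j+k}\big]\le e^{\theta(1+\pi_k)Z_k}. \tag{4}$$

Define thresholds by
$$H_0=80q^3\log J,\qquad H_{k+1}=H_k(1+\pi_k)\Big(1+\frac\eta{q+k}\Big).$$
For $k\le J$ they satisfy
$$H_0\,\frac{q+k}{q}\le H_k\le(q+k)e^{Cq}. \tag{5}$$
The left inequality telescopes. The right one follows from $\log(H_k/H_0)\le(1+C\eta)(1+\log(q+k))$ and $\eta\log J\le q$.

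For $k\ge1$, let $F_k$ be the event that $Z_k>H_k$ and $Z_i\le H_i$ for all $i<k$. Set $h=\lfloor k/2\rfloor$, $\theta_h=\eta$, and $\theta_{i+1}=\theta_i/(1+\pi_i)$. By (4), $e^{\theta_iZ_i}$ is a supermartingale for $i\ge h$. Moreover, by (5),
$$\theta_kH_k-\eta H_h=\eta H_h\Big[\prod_{i=h}^{k-1}\Big(1+\frac\eta{q+i}\Big)-1\Big]\ge\eta^2H_h\frac{k/2}{q+k}\ge\frac{\eta^3H_0k}4 .$$
Markov's inequality, applied conditionally at time $h$, gives
$$\operatorname{Prob}(F_k)\le J^{-20k}. \tag{6}$$

*Step 4: All segments and all lines.* Call a segment of depth $j$ *good* if $Z_k\le H_k$ for all $k\le J-j$ and all shallow lines crossing it. By scaling and reflection, this depends only on $j$ and the labels in its subtree. There are too many segments for a union bound, so we condition from the leaves upward.

We claim that the labelings of a subtree rooted at depth $j$ carry a probability law $\nu_j$ with two properties:

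1. All segments of the subtree are good.
2. If $K$ is a set of its labeled nodes, closed under taking parents within the subtree, then each assignment of labels to $K$ has probability at most $\big((1+J^{-4})/\#\mathcal U\big)^{\#K}$.

For $j=J$ there are no labels, and the claim is trivial. Given $\nu_{j+1}$, let $\nu'$ choose the root label uniformly and the seven subtrees independently from $\nu_{j+1}$. For nonempty $K$, this law satisfies the second property with one factor $1+J^{-4}$ to spare.

Fix a line and expose, depth by depth, only the labels of crossed segments. This writes $F_k$ as a disjoint union of label assignments. By Step 2, each is on a set closed under taking parents. By (5), that set has size at most $\sum_{i<k}2H_i\le J^3$. Thus (6) gives
$$\nu'(F_k)\le(1+J^{-4})^{J^3}J^{-20k}\le2J^{-20k}.$$

There are at most $2(7J^2)^k\le J^{3k}$ possible vertices within $k$ levels of the root. The event $F_k$ depends on the line only through the set of these vertices lying above it, and there are at most $J^{6k}$ such sets. The root therefore fails to be good with $\nu'$-probability at most $\sum_{k\ge1}2J^{-14k}\le J^{-13}$. Conditioning $\nu'$ on a good root gives $\nu_j$ and proves the claim. Fix a labeling in the support of $\nu_0$.

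*Step 5: Proof of (1).* Let $\ell$ have slope $a$. If $|a|>s_J-q$, take $j=J-q-1$. Then $G_j-\ell$ is monotone, with slope of modulus at least 1, and $|G_J-G_j|\le\varepsilon$ by (2). This gives (1).

Otherwise, let $j_1\ge0$ be the first depth at which $\ell$ is shallow. We claim that $G_J$ meets $\ell$ over at most $e^{Cq}$ intervals of depth $j_1$. For $j_1\le q+1$ there are only $7^{j_1}$ intervals, so assume $j=j_1-q-2\ge0$.

Again $G_j-\ell$ is monotone, with slope of modulus at least 1. If $u_0$ minimizes its modulus, then $|G_j(u)-\ell(u)|\ge|u-u_0|$. By (2), a meeting over an interval $I$ of depth $j$ forces
$$\operatorname{dist}(u_0,I)\le2|I|. \tag{7}$$

To count such intervals, let $n=\lceil\log_2(8J)\rceil$. If $j\le n$, their lengths lie in $[(4J)^{-n},1]$. If $j>n$, fix an interval $I_0$ of depth $j-n$ containing $u_0$. The ancestor of $I$ at that depth has neighbors of length at least $2^n|I|/(2J)\ge4|I|$. By (7), this ancestor is $I_0$ or is adjacent to it. Hence
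$$(4J)^{-n-1}\le|I|/|I_0|\le2J.$$
In both cases the lengths fall into $O(\log^2J)$ dyadic ranges, and (7) allows $O(1)$ intervals in each range. Each interval has $7^{q+2}$ descendants of depth $j_1$, which proves the claim.

Put $k=J-j_1$. Over each of these intervals of depth $j_1$ there are at most $2H_k$ crossings, and $|G_J'-a|\ge q+k$ at each crossing. By (5), all but finitely many lines of slope $a$ satisfy
$$\sum_{u:\,G_J(u)=\ell(u)}\frac1{|G_J'(u)-a|}\le e^{Cq}.$$
Integrating over the intercept gives (1). □

### 3.3 A Textured Square

Let $g$ be given by Lemma 2 with $\varepsilon=\Delta/d_0$, and put
$$m=\lceil2/\gamma\rceil,\quad R=\lfloor(2\Delta)^{-1/m}\rfloor,\quad \lambda_j=\tfrac12R^{-j},\quad \kappa_j=20^{\,j-m}.$$
Then $R\le\Delta^{-\gamma/2}$ and $\Delta\le\lambda_m\le C\Delta$. Let $\tilde g$ be the linear interpolant of $g$ at the multiples of $1/R$.

Parametrize the boundary of a unit square, centered at the origin, by arclength $x\in\mathbb R/4\mathbb Z$, with the corners at the integers. The multiples of $\lambda_j$ are the *knots* of level $j$, and the intervals between them are its *cells*. For $0\le j<m$, attach a number $\xi_{j,k}\in[-1,1]$ to the knot $k\lambda_j$, with $\xi_{j,k}=0$ at the corners. For $x=(k+u)\lambda_j$, $0\le u\le1$, define
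$$h_j(x)=\kappa_j\lambda_j\Big[(1-u)y_{j,k}+u\,y_{j,k+1}+\frac{\tilde g(u)}{10}\Big],\qquad y_{j,k}=(k\bmod2)+\frac{\xi_{j,k}}{20}.$$
Each layer $h_j$ thus consists of a zigzag, a perturbation of its vertices, and copies of the profile.

Put $f_j=\sum_{i<j}h_i$. For every choice of the $\xi$'s:

- $f_j$ is linear on the cells of level $j$, is $\frac1{10}$-Lipschitz, and vanishes at the corners.
- $|f_i-f_j|\le\lambda_j/10$ for $i\ge j$.
- On each cell of level $j$, the derivative $f_{j+1}'$ has constant sign and modulus in $[0.7\kappa_j,1.3\kappa_j]$.

The last property holds because $|h_j'|\in[0.8\kappa_j,1.2\kappa_j]$, with the sign of the zigzag, while $|f_j'|\le1.2\kappa_j/19$.

Let $\Gamma_j(x)$ be the point $x$ of the square moved by $f_j(x)$ along the outward normal, and let $V_j$ be the image of $\Gamma_j$. In *side coordinates*, along a side and normal to it, each quarter of $V_j$ is the graph of $f_j$. The four graphs lie in thin rhombi that meet only at the corners. Hence $\Gamma_j$ is bi-Lipschitz with absolute constants, and $V_j$ is an object. Our polygon is $V=V_m$, for a suitable choice of the $\xi$'s.

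The levels have different slopes so that the factor $\Phi$ is paid only once.

**LEMMA 3.** *For every choice of the $\xi$'s, every $1\le j\le m$, every line $\ell$, and every $w\ge\max(\varepsilon,\lambda_j)$,*
$$|\{x:\operatorname{dist}(\Gamma_j(x),\ell)\le w\}|\le C\Phi w.$$

**PROOF.** Work on one side. If $\ell$ is vertical or has slope $|a|>1$, the signed distance to it changes monotonically at a rate bounded below, and the claim follows. So let $|a|\le1$. It suffices to bound $E=\{|f_j-\ell|\le w\}$ for $w<\lambda_0$.

For a cell $I$ of level $i$, and $w'\ge\max(\varepsilon,\lambda_{i+1})$, we have
$$|\{x\in I:|f_{i+1}-\ell|\le w'\}|\le C_iw'. \tag{8}$$
Here $C_i=C\Phi$ is always valid, by Lemma 2, because on $I$ the function $f_{i+1}$ is an affine function plus a scaled copy of $\tilde g$, and $|\tilde g-g|\le1/R$. If $|a|\notin[\kappa_i/2,2\kappa_i]$, then $f_{i+1}-\ell$ is monotone on $I$ with slope of modulus at least $0.2\kappa_i$, and $C_i=C$ is valid. This covers all levels but at most one.

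Choose $k<j$ with $\lambda_{k+1}\le w<\lambda_k$. Let $n_i$ count the cells of level $i$ that meet $E$, so that $n_0\le2$. For $i<k$, we have $|f_{i+1}-\ell|\le3\lambda_{i+1}$ on every cell of level $i+1$ that meets $E$. By (8), $n_{i+1}\le3C_in_i$. Finally, $|f_{k+1}-\ell|\le2w$ on $E$, so $|E|\le2C_kn_kw\le C\Phi w$. □

### 3.4 Overlap Due to Small Displacements

Let $\delta_j=4\Lambda\lambda_j$ and $v(z)=t(z)-z$. Write $(v_1,v_2)$ for the side coordinates of $v(\Gamma_j(x))$, and define
$$Q_j(t)=\int\frac{\mathbf 1\{|v_2|\le|v_1|+2\delta_j\}}{|v_1|+\delta_j}\,dx. \tag{9}$$
The indicator removes the points that are displaced transversally. Let $Q(t)$ be the supremum of $Q_j(t)$ over $1\le j\le m$ and over all choices of the $\xi$'s.

All the curves $V_j$ lie in the disc $|z|\le2$. Let $\bar d(t)\ge d_V(t)$ be the maximum of $|v|$ on that disc.

**CLAIM 4.** *If $t\in T$ and $\bar d(t)>d_0$, then $Q(t)\le CF_T/d_0$, where*
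$$F_{\mathcal T}=F_{\mathcal E}=1,\qquad F_{\mathcal S}=\log(1/\varepsilon),\qquad F_{\mathcal A}=\Phi\log(1/\varepsilon).$$

**PROOF.** Write $\delta=\delta_j\ge\Delta$ and $\tau=\|A-I\|$. The integrand in (9) is at most $3/(|v|+\delta)$. If $\tau\le d_0/8$, then $|v|\ge d_0/2$ on the disc and we are done. This includes the translations. Assume now that $\tau>d_0/8$.

*Similarities.* Here $|v(z)|=\tau|z-p|$ for some point $p$. Since $\Gamma_j$ is bi-Lipschitz,
$$Q_j(t)\le\frac C{d_0}\int\frac{dx}{|\Gamma_j(x)-p|+\varepsilon}\le\frac C{d_0}\log\frac1\varepsilon .$$

*Affine maps.* The component of $v$ in a suitable direction is an affine function whose gradient has norm $\tau$. Thus $|v(z)|\ge\tau\operatorname{dist}(z,\ell)$ for some line $\ell$. With $w_0=\delta/d_0\ge\max(\varepsilon,\lambda_j)$, summing Lemma 3 over dyadic widths gives
$$Q_j(t)\le\frac C{d_0}\int\frac{dx}{\operatorname{dist}(\Gamma_j(x),\ell)+w_0}\le\frac{C\Phi}{d_0}\log\frac1\varepsilon .$$

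*Rotations.* Let the angle be $\theta\in[-\pi,\pi]$. If $|\theta|>1/10$, then $|v(z)|\ge c|z-p|$, and $Q_j(t)\le C\log(1/\Delta)\le C/d_0$.

Otherwise put $\omega=|\sin\theta|\ge cd_0$. Work on one side, and extend $f_j$ by zero to the whole axis. The derivative of $(v_1,v_2)$ is $(A-I)(1,f_j')$. Therefore $|v_1'|\le0.2\omega$, while $v_2'$ has constant sign and modulus at least $0.9\omega$.

Let $x_0$ be the zero of $v_2$, and put $H=|v_1(x_0)|$. Wherever the indicator in (9) equals one,
$$0.7\,\omega|x-x_0|\le H+2\delta,\qquad\text{and hence}\qquad |v_1|+\delta\ge\tfrac57H+\tfrac37\delta .$$
The integral over the side is thus at most $C/\omega\le C/d_0$. □

### 3.5 Overlap Due to Accidental Matches

From now on, the $\xi$'s away from the corners are independent and uniform on $[-1,1]$. We control the overlap one scale at a time, by concentration and a finite cover of the transformations. This scheme is used in [5], [7] for the intersection of a random set with fixed sets. The additional point here is the dependence between the two curves.

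Define
$$O_j(t)=\{x:\operatorname{dist}(t\Gamma_j(x),V_j)\le\delta_j\},\qquad Y_j=|O_j(t)|/\lambda_j .$$
Since $|\Gamma_{j+1}-\Gamma_j|\le\lambda_j/10$, we have $O_{j+1}\subset O_j$.

**LEMMA 5** (main). *Fix $t\in\mathcal A$, $0\le j<m$, $S\ge1$, and the $\xi$'s of all levels below $j$. With probability at least $1-Ce^{-S}$,*
$$Y_{j+1}\le C\,\big(Y_j+Q(t)+RS\big).$$

**PROOF.** Write $\lambda=\lambda_j$, $\delta=\delta_{j+1}$, and $\xi_k=\xi_{j,k}$. For small $\Delta$ we have $\delta\le\lambda$. Discard the points $x$ for which $\Gamma_j(x)$ or $t\Gamma_j(x)$ is within $10\Lambda\lambda$ of a corner. They have measure at most $C\lambda$.

*One point.* Fix a remaining point $x=(k+u)\lambda$, with $0\le u\le1$, and put $z=t\Gamma_{j+1}(x)$. If $x\in O_{j+1}$, then, in the coordinates of one of the four sides,
$$|z_2-f_{j+1}(z_1)|\le2\delta, \tag{10}$$
and neither $x$ nor $z_1$ lies in a cell adjacent to a corner.

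The random part of $f_{j+1}$ is $(\kappa_j\lambda/20)B$, where $B$ interpolates the $\xi_k$ linearly. Replace the variables $\xi_k,\xi_{k+1}$ by
$$b=B(x)\in[-1,1],\qquad \beta=\xi_{k+1}-\xi_k\in[-2,2].$$
This substitution has Jacobian one. Fixing $b$ fixes both $z$ and the displacement $v=z-\Gamma_{j+1}(x)$. Then $B(z_1)$ is an affine function of $\beta$ and the other $\xi$'s.

If $z_1$ and $x$ belong to different sides, one of its coefficients is at least $1/2$. If they belong to the same side, then $z_1=x+v_1$, and some coefficient has modulus at least
$$\tfrac14\min(1,|v_1|/\lambda). \tag{11}$$
To check this, write $z_1=(k+u')\lambda$, where by symmetry $u'\ge u$.

- If $u'\le1$, the coefficient of $\beta$ is $u'-u$.
- If $u'=1+w$ with $0<w<1$, the coefficients of $\beta$ and $\xi_{k+2}$ are $(1-w)(1-u)$ and $w$. Their sum is at least $\max(1-u,w)\ge(u'-u)/2$.
- If $u'\ge2$, two of the coefficients sum to one.

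On the same side, (10) and the Lipschitz bound also force $|v_2|\le|v_1|+2\delta$. Integrate first in the variable with the large coefficient, and last in $b$. Since
$$\min\Big(1,\frac\delta{\min(\lambda,|v_1|)}\Big)\le\frac\delta\lambda+\frac{2\delta}{|v_1|+\delta},$$
we obtain from (11)
$$\operatorname{Prob}\{x\in O_{j+1}\}\le C\delta\Big(\frac1\lambda+\int_{-1}^1\frac{\mathbf 1\{|v_2|\le|v_1|+2\delta\}}{|v_1|+\delta}\,db\Big). \tag{12}$$

*The expectation.* For fixed $b$, the last integrand is that of $Q_{j+1}(t)$ for the texture in which all noncorner variables of level $j$ equal $b$. Its integral over the remaining $x$ is therefore at most $Q(t)$.

For a cell $I$ of level $j$, let $X_I\in[0,\lambda]$ be the measure of the undiscarded part of $O_{j+1}\cap I$. Integrating (12) over $O_j$ gives
$$\sum_I\mathbb EX_I\le C\lambda_{j+1}\big(Y_j+Q(t)\big).$$

*Concentration.* The variable $X_I$ depends only on the $\xi$'s at the endpoints of $I$ and at the knots $y$ for which $\Gamma_j(y)$ is within $C\lambda$ of $t\Gamma_j(I)$. Both $t$ and $\Gamma_j$ are bi-Lipschitz, so each $X_I$ involves $O(1)$ knots and each knot affects $O(1)$ cells. The cells can thus be split into $O(1)$ classes, with the $X_I$ independent within each class.

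Within a class, $\mathbb E\exp(\sum X_I/\lambda)\le\exp(2\sum\mathbb EX_I/\lambda)$. Hence $\sum X_I\le2\sum\mathbb EX_I+\lambda S$, except with probability at most $e^{-S}$. Add the classes and the discarded set, and divide by $\lambda_{j+1}=\lambda/R$. □

### 3.6 The Combined Bound

**PROOF** (of the upper bounds in Theorem 1). Only maps with $|t(0)|\le2\Lambda+4$ can produce an overlap. For each class $T$, take a maximal $\Delta$-separated subset of those maps in $T$ that also satisfy $\bar d(t)>d_0$, using the uniform distance on the disc $|z|\le2$. These four covers have $O(\Delta^{-6})$ members.

Apply Lemma 5 to every member and every level, with $S=\Delta^{-\gamma/2}$. All its conclusions hold, except with probability at most $C\Delta^{-6}e^{-S}<1$. We have $Y_0\le8$ and $RS\le\Delta^{-\gamma}\le1/d_0$, and the number of levels depends only on $\gamma$. By Claim 4, every member $t'$ of the cover of $T$ therefore satisfies
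$$|O_m(t')|=\lambda_mY_m\le C\varepsilon F_T. \tag{13}$$

Now let $t\in T$ have $d_V(t)>d_0$ and a nonempty overlap, and choose a cover member $t'$ within $\Delta$ of it. Take a maximal $\Delta$-separated set of parameters $x$ with $\operatorname{dist}(t\Gamma_m(x),V)<2\Delta$, and let $n$ be its size.

The set $(tV)^\Delta\cap V^\Delta$ is covered by $n$ discs of radius $C\Delta$. The intervals of length $\Delta$ centered at the chosen parameters have disjoint interiors. They lie in $O_m(t')$, because $(3+2\Lambda)\Delta\le\delta_m$. The overlap thus has area at most $C\Delta|O_m(t')|$, and (13) gives $r_T^V\le C\varepsilon F_T$ for all four classes. □

## 4 FROM ONE OBJECT TO A LIBRARY

For recognition, one must also control the *similarity* between different objects [1]. This is the supremum over $t$ of $\operatorname{area}((tV)^\Delta\cap W^\Delta)/\operatorname{area}(W^\Delta)$.

**COROLLARY 6.** *Under the assumptions of Theorem 1, there are $\lfloor\exp(\Delta^{-\gamma/2}/3)\rfloor$ objects that each attain all the upper bounds of Table 1, and whose pairwise similarities under $\mathcal A$ are at most $C\varepsilon$.*

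**PROOF.** Choose the textures independently. For two objects $V,W$, replace $V_j$ by $W_j$ in the definition of $O_j$. The variables on the two curves are distinct, so only the case of different sides arises in Lemma 5, and the term $Q(t)$ disappears.

Repeat Section 3.6 without the condition $\bar d(t)>d_0$. It bounds the similarity by $C\Delta RS\le C\varepsilon$, except with probability at most $C\Delta^{-6}e^{-S}$. A union bound over the objects and their ordered pairs, at most $e^{2S/3}$ in all, completes the proof. □

## 5 THE UNAVOIDABLE SELF-SIMILARITY

We now turn to arbitrary objects. In this section and the next, constants depend only on $L$.

Among all chains $z_0,\dots,z_n\in V$ with $|z_{i+1}-z_i|\le\Delta/8$ and $|z_n-z_0|\ge1$, choose one with $n$ minimal. Then $8/\Delta\le n\le8L/\Delta+1$, and nonconsecutive points are more than $\Delta/8$ apart. Let $P:[0,1]\to\mathbb C$ be the linear interpolant with $P(i/n)=z_i$. This path is $2L$-Lipschitz and stays within $\Delta/16$ of $V$.

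A disc of radius $\Delta$ meets $O(1)$ edges of the path, so its preimage has measure at most $C\Delta$. By Fubini's theorem,
$$\operatorname{area}\big(P(E)^{\Delta/8}\big)\ge c\Delta|E|\qquad\text{for measurable }E\subset[0,1]. \tag{14}$$

Suppose that $t\in T$ has inverse $z\mapsto z+v(z)$, that the linear part of $v$ has norm at most $1/2$, and that $\max_V|v|\ge2d_0$. Then $t$ is 2-Lipschitz and $d_V(t)\ge\frac23\max_V|v|>d_0$. Put
$$E(v)=\{x:\operatorname{dist}(P(x)+v(P(x)),V)<\Delta/4\}.$$
The set $P(E(v))^{\Delta/8}$ lies in $(tV)^\Delta\cap V^\Delta$. By (14),
$$r_T^V(\Delta,d_0)\ge c\,|E(v)|. \tag{15}$$

**CLAIM 7.** *The lower bounds of Table 1 hold whenever $16\Delta\le d_0\le1/(8L)$.*

**PROOF.** Every circle of radius $u\le1/2$ centered on the path meets the path. A uniform point of this circle is therefore within $\Delta/8$ of the path with probability at least $c\Delta/(u+\Delta)$.

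Take $v(z)=e^{i\phi}a(z)$, with $\phi$ uniform, where $a(z)$ is one of
$$2d_0,\qquad 4d_0(z-P(0)),\qquad 4d_0\,\ell(z).$$
Here $\ell$ is the signed distance to a line through $P(0)$. These choices give a translation, a similarity, and an affine map, respectively. The width assumption gives $\max_V|v|\ge2d_0$. Also, $|v|\le1/2$ on the path, and the linear part of $v$ has norm at most $1/2$. Averaging (15) yields
$$r_T^V\ge c\int_0^1\frac{\Delta\,dx}{|a(P(x))|+\Delta}.$$

The first choice gives $c\varepsilon$, for both $\mathcal T$ and $\mathcal E$. Since $|P(x)-P(0)|\le2Lx$, the second gives $c\varepsilon\log(1/\varepsilon)$. For the third, average also over the direction of the line:
$$r_{\mathcal A}^V\ge c\int_0^1\!\!\int_0^{\pi/2}\frac{\varepsilon\,d\psi\,dx}{8Lx\sin\psi+\varepsilon}\ge c\,\varepsilon\int_{\sqrt\varepsilon}^1\!\int_{\sqrt\varepsilon}^1\frac{d\psi\,dx}{x\psi}\ge c\,\varepsilon\log^2\frac1\varepsilon .\qquad\square$$

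This completes the proof of Theorem 1.

## 6 THE COST OF COARSE LOCALIZATION

Our texture has a bounded number of levels, and each adds a fixed amount to the perimeter. A curve of bounded length cannot change direction substantially at too many scales, a principle familiar from the work of Jones [12]. An elementary Fourier form of that principle shows that the condition $d_0\le\Delta^\gamma$ is essential.

**THEOREM 8.** *For all sufficiently small $\Delta$ and all $d_0$ with $16\Delta\le d_0\le1/(8L)$,*
$$\rho_{\mathcal S}(\Delta,d_0)\ge c\,\varepsilon\log\frac1\varepsilon\,\sqrt{\frac{\log(1/\Delta)}{\log(1/d_0)}} .$$
*Consequently, along any sequence in this range with $\Delta\to0$, we have $\rho_{\mathcal S}=O(\varepsilon\log(1/\varepsilon))$ if and only if $\log(1/d_0)/\log(1/\Delta)$ stays bounded away from zero.*

**PROOF.** Put $\tau=6d_0$ and $\sigma=M\sqrt{\log(1/d_0)/\log(1/\Delta)}$, where $M\ge1$ is a constant chosen below. If $\sigma>1/20$, Claim 7 already gives the bound. So assume $\sigma\le1/20$. Then $d_0\ge\Delta^{1/400}$, and $\sqrt\Delta\le\tau\sigma$ for small $\Delta$.

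Extend $P$ by constants outside $[0,1]$, and let $D_s(x)=(P(x+s)-P(x))/s$. Consider triples $(x,s,\kappa)$ with
$$\Delta^{1/2}\le s\le\Delta^{1/4},\qquad 0\le x\le1-2s,\qquad \tau\le\kappa\le2\tau,$$
equipped with the measure $dx\,(ds/s)\,(d\kappa/\tau)$. Call a triple *aligned* if
$$|D_s(x)|\ge\tfrac12\qquad\text{and}\qquad|D_{\kappa s}(x+s)-D_s(x)|\le\sigma. \tag{16}$$

*There are many aligned triples.* We have $|\int_{\mathbb R} D_s|=|P(1)-P(0)|\ge1$ and $|D_s|\le2L$. For each $s$, the first condition in (16) therefore holds on a subset of $[0,1-2s]$ of measure at least $1/(8L)$.

The function $D_{\kappa s}(\cdot+s)-D_s$ is obtained from $P'$ by the Fourier multiplier $e^{is\omega}\mu(\kappa s\omega)-\mu(s\omega)$, where $\mu(\omega)=(e^{i\omega}-1)/(i\omega)$. Its modulus is at most $C\min(|s\omega|,1,1/|\kappa s\omega|)$. By Plancherel's theorem,
$$\int_0^\infty\!\!\int_{\mathbb R}|D_{\kappa s}(x+s)-D_s(x)|^2\,dx\,\frac{ds}s\le C\log\frac1{d_0}.$$
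The second condition in (16) thus fails on triples of measure at most $CM^{-2}\log(1/\Delta)$. For a large enough $M$, the aligned triples have measure at least $c\log(1/\Delta)$.

*Aligned triples give overlap.* Let $\Omega\subset\mathbb C$ be the $5\tau\sigma$-neighborhood of $[\tau,2\tau]$. Its area is at most $C\tau^2\sigma$. For $\zeta\in\Omega$ we have $4d_0\le|\zeta|\le1/2$, so (15) applies to $v(z)=\zeta(z-P(x))$.

Fix $x$ and $s$, and let $K(x,s)$ be the set of $\kappa$ that complete an aligned triple. For $\kappa\in K(x,s)$ and $w$ within $\Delta/8$ of $P(x+s+\kappa s)$, put
$$\zeta=\frac{w-P(x+s)}{sD_s(x)} .$$
Then $|\zeta-\kappa|\le2\kappa\sigma+\Delta/(4s)<5\tau\sigma$, so $\zeta\in\Omega$. The map $z\mapsto z+v(z)$ sends $P(x+s)$ to $w$, so $x+s\in E(v)$.

By (14), the values of $\zeta$ obtained in this way cover an area of at least $c\Delta|K(x,s)|/s$. The average of $|E(v)|$ over $x\in[0,1]$ and $\zeta\in\Omega$ is therefore at least
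$$\frac c{\tau^2\sigma}\iint\frac{\Delta|K(x,s)|}s\,ds\,dx\ge\frac{c\,\Delta}{\tau\sigma}\log\frac1\Delta .$$
Together with (15), this proves the bound. The last assertion follows from this bound and Theorem 1. □

## 7 DISCUSSION

In [1], the transformation classes enter the size of the metric cover through their dimensions 2, 3, 4, and 6. Under the assumptions of Theorem 1, they enter the least self-similarity through the logarithmic exponents 0, 0, 1, and 2. These exponents reflect how much of a boundary can lie near the set that a transformation leaves fixed. The power losses of Example 1 can be avoided with a perimeter less than one percent above that of a square.

The results are asymptotic. The polygon is tailored to the accuracy and the precision, and its constants grow quickly as $\gamma$ decreases, so we make no claim about its performance at practical image sizes.

Two gaps remain. We do not know whether the factor $\exp(C\sqrt{\log\log(1/\varepsilon)})$ in the affine bound can be removed. We also have no upper bound matching Theorem 8 outside the range of Theorem 1.
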